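\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{Def}{Definition}
\newtheorem{ex}{Example}
\DeclareMathOperator{\girth}{girth}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Hilb}{Hilb}
\newcommand{\pg}{\mathrm{girth}_*}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Probabilistic Girth and Sparse Recovery\\ over Arbitrary Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix recovers all $k$-sparse vectors exactly when its girth exceeds $2k$. This paper finds the counterpart of this criterion when the support is random, with density $p$, and the values are chosen by an adversary. For every matrix over every field, the probability that recovery fails is at most the probability that a random set of columns of density $2\sqrt{p(1-p)}$ is linearly dependent. Probabilistic girth $s$ therefore guarantees recovery up to density $(1-\sqrt{1-s^2})/2$. This is optimal over every field, because the polar-like matrices of Abbe and Wigderson fail beyond that density with any decoder. The bound follows from a maximal inequality for the supports of a linear space under arbitrary independent weights, which we prove by a polynomial method. Only the case of binary symmetric channels was known.
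\end{abstract}

\section{Introduction}
Suppose that a vector $x\in\F^n$ is observed through $Ax$, where $A$ is a matrix over a field $\F$. When is $x$ the sparsest vector that explains the observation? In the worst case, the answer is given by $\girth(A)$, the size of the smallest dependent set of columns. Every $x$ with at most $k$ nonzero entries is recovered if and only if \cite{donoho}
\begin{align}
2k<\girth(A). \label{worst}
\end{align}
This holds over all fields, and it uses nothing else about $A$.

Abbe and Wigderson \cite{aw} introduced the \emph{probabilistic girth} $\pg$, the largest density at which a random set of columns is independent with high probability. They called a matrix \emph{high-girth} if this density matches its relative rank, and they used polarization to build explicit $0/1$ examples over all fields, the COR matrices. What replaces \eqref{worst} for this notion? The model proposed in \cite{aw} draws the support of $x$ at random with density $p$ and leaves the values arbitrary. Over $\mR$, this is compressed sensing with a random support. Over $\F_q$, it is the correction of randomly located errors whose values are adversarial. Over $\F_2$, it is decoding on the binary symmetric channel.

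For $\F_2$, it is shown in \cite{aw} that COR matrices succeed when the Bhattacharyya parameter
\begin{align}
z(p)=2\sqrt{p(1-p)}
\end{align}
is at most their relative rank. The argument depends on the recursive construction. For general high-girth matrices, and for sparse recovery over $\mR$, the same paper points to a union bound, notes that it needs an exponentially small probability of dependence, and asks what follows from the probabilistic girth alone.

Progress has been made for small fields. H\k{a}z{\l}a, Samorodnitsky and Sberlo \cite{hss} for $q=2$, and Abawonse, H\k{a}z{\l}a and O'Donnell \cite{aho} for general $q$, bounded the weight enumerator of a code in terms of its behavior under erasures. They deduced that a linear code of distance $\omega(\log n)$ which corrects erasures of density $s$ is reliable on channels with Bhattacharyya parameter below $(q^s-1)/(q-1)$. This quantity vanishes as $q$ grows, and counting codewords has no meaning over $\mR$. The closest work is that of Hassani, Kudekar, Mondelli and Urbanke \cite{hkmu}, who recently settled the binary case. They prove that, for every binary linear code, the erasure channel is the worst symmetric channel with a given Bhattacharyya parameter. Their proof follows the posterior distribution along a path of symmetric channels, and uses that an even number of words from one coset add up to a codeword. This is specific to characteristic two, and adversarial values have no posterior distribution.

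In this paper, we answer the question for all fields. The counterpart of \eqref{worst} is
\begin{align}
2\sqrt{p(1-p)}<\pg(A_n). \label{prob}
\end{align}
This condition is sufficient with no assumption on the field, the minimum distance, the coherence of the columns or the speed of convergence. It comes from an inequality between two failure probabilities which holds for each matrix, with constant one. The condition cannot be weakened over any field, since it describes the exact threshold of the COR matrices. It was suggested in \cite{aw} that COR matrices may outperform arbitrary high-girth matrices. They turn out to have the lowest threshold that a high-girth matrix can have.

We obtain \eqref{prob} from a more general fact. Give the columns independent nonnegative weights of mean at most $s$, and give a kernel vector the product of the weights on its support. Then the probability that some nonzero kernel vector has weight at least one is largest when the weights are Bernoulli, that is, for erasures. The same inequality handles additional worst-case positions, which links \eqref{worst} and \eqref{prob}, and it bounds the number of wrong entries when exact recovery fails.

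The proof does not count kernel vectors. It attaches to the weights a space of polynomials, which is zero whenever some kernel vector is too heavy. These spaces come from the theory of power ideals and zonotopal algebras \cite{ap,hr}, where their Hilbert series are computed for nonnegative multiplicities. The new step is to allow negative multiplicities, and to show that the Hilbert series is then convex in each weight. Jensen's inequality concludes the proof.

\section{Girth and Recovery}
\subsection{Notation}
Let $A$ be a matrix with $n$ columns over an arbitrary field $\F$. For $x\in\F^n$, we write $\supp x$ for the support of $x$ and $|x|$ for its size. For $E\subseteq[n]$, the columns indexed by $E$ form the matrix $A[E]$, and
\begin{align}
\nu(E)=\dim\ker A[E]
\end{align}
is its nullity. For $s\in[0,1]^n$, we write $E\sim s$ if $E$ contains each $i$ independently with probability $s_i$. A scalar $s$ stands for the constant vector. We set
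\begin{align}
\tau_A(s)=\pp_{E\sim s}\{\nu(E)\ge1\},
\end{align}
the probability that the sampled columns are dependent. Finally, $y^+=\max(y,0)$ and $\ln^+y=\ln\max(y,1)$.

\subsection{Recoverable supports}
\begin{Def}[\cite{aw}]
For a sequence of matrices $A_n$ with $n$ columns, $\pg(A_n)=\sup\{s:\tau_{A_n}(s)\to0\}$. The sequence is \emph{$s$-high-girth} if $\pg(A_n)=\limsup\rank(A_n)/n=s$.
\end{Def}

\begin{Def}
A set $S\subseteq[n]$ is \emph{recoverable} for $A$ if every $x$ with $\supp x\subseteq S$ is the unique sparsest solution $y$ of $Ay=Ax$.
\end{Def}

The values of $x$ may thus be chosen after seeing both $A$ and $S$. For $c\in\F^n$, define the margin
\begin{align}
\Delta_S(c)=|\supp c\setminus S|-|\supp c\cap S|.
\end{align}
If $\supp x\subseteq S$, then
\begin{align}
|x+c|\ge|x|+\Delta_S(c), \label{margin}
\end{align}
with equality when $x$ equals $-c$ on $S$. This gives the usual null space condition (see, e.g., \cite{gn}): $S$ is recoverable if and only if $\Delta_S(c)>0$ for all nonzero $c\in\ker A$.

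\section{A Maximal Inequality for Kernels}
\subsection{Erasures are extremal}
Given weights $w_1,\dots,w_n\ge0$, let
\begin{align}
w(c)=\prod_{i\in\supp c}w_i,\qquad M(w)=\max_{0\ne c\in\ker A}w(c).
\end{align}
The maximum is over finitely many supports, and we set $M=0$ if $\ker A=\{0\}$. Let $\Gamma_j$ be a sum of $j$ independent exponential variables of mean one, independent of everything else, with $\Gamma_0=0$.

\begin{thm}\label{main}
Let $A$ be a matrix over any field, let $s\in[0,1]^n$, and let $w_1,\dots,w_n$ be independent nonnegative random variables with $\E w_i\le s_i$. Then for every $u\ge0$,
\begin{align}
\E\min\{1,e^{-u}M(w)\}\le\pp_{E\sim s}\{\Gamma_{\nu(E)}>u\}. \label{mainineq}
\end{align}
In particular,
\begin{align}
\pp\{M(w)\ge1\}&\le\tau_A(s), \label{block}\\
\E\ln^+M(w)&\le\E_{E\sim s}\,\nu(E). \label{mean}
\end{align}
\end{thm}

If each $w_i$ is Bernoulli with mean $s_i$, then \eqref{block} is an equality for every $A$. If the kernel is a line, then \eqref{block} is Markov's inequality. The next examples show that neither a union bound nor an argument about general set systems can give the theorem.

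\begin{ex}
The kernel of an $n/2\times n$ Vandermonde matrix has $2^{n-o(n)}$ minimal supports, each of size $n/2+1$. The sum of $\E w(c)$ over these supports is exponentially large once the weights have mean $s>1/4$. The bound \eqref{block} tends to zero for all $s<1/2$.
\end{ex}

\begin{ex}
Split $[n]$ into blocks of size about $\ln\ln n$, and consider the sets with exactly one element in each block. For any fixed $s<1$, a set $E\sim s$ misses some block with high probability, and then contains none of these sets. Now let $w_i$ be $2$ with probability $1/10$ and $1/2$ otherwise, so that $\E w_i=0.65$. Most blocks contain a weight $2$, so with high probability one of the sets has weight above one.
\end{ex}

\subsection{Spaces of polynomials}\label{spaces}
Let $V\subseteq\F^n$ be a subspace of dimension $k$. Let $\F[V]$ be the symmetric algebra of the dual of $V$. It is a ring of formal polynomials in $k$ variables, whose elements of degree one are the linear forms on $V$. We write $X_i\in\F[V]$ for the form $c\mapsto c_i$.

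For a nonzero $c\in V$, substitute $\varphi+Y\varphi(c)$ for every linear form $\varphi$, where $Y$ is a new variable. This defines an injective ring map $\F[V]\to\F[V][Y]$. Let $\deg_cf$ be the degree in $Y$ of the image of $f$, with $\deg_c0=-\infty$. If $c$ is the first vector of a basis of $V$, then $\deg_cf$ is the degree of $f$ in the first of the corresponding coordinates. In particular, $\deg_cf\le\deg f$, and if $X_i\ne0$, then
\begin{align}
\deg_c(X_if)=\deg_cf+\mathbf{1}\{i\in\supp c\}. \label{deg}
\end{align}

Fix $t\in(0,1)$ and an integer $b\ge0$. For a graded subspace $U=\bigoplus_dU_d$ of $\F[V]$, let $\Hilb(U)=\sum_dt^d\dim U_d$. This is at most $\Hilb(\F[V])=(1-t)^{-k}$.

\begin{Def}
For $a\in\Z^n$, put $a(c)=\sum_{i\in\supp c}a_i$. Let $\cP(a)$ be the space of all $f\in\F[V]$ such that
\begin{align}
\deg_cf\le a(c)+b\quad\text{for all nonzero }c\in V,
\end{align}
and let
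\begin{align}
\Phi(a)=(1-t)^k\Hilb(\cP(a)).
\end{align}
\end{Def}

In a suitable basis, each constraint defines a span of monomials, so $\cP(a)$ is graded. Note that $0\le\Phi\le1$. The integer $a_i$ will represent the weight $w_i=t^{a_i}$, so weights above one correspond to negative entries of $a$.

We need three properties of $\Phi$. First, a single heavy vector makes it small.

\begin{lem}\label{upper}
For all $a\in\Z^n$ and all nonzero $c\in V$,
\begin{align}
\Phi(a)\le\big(1-t^{a(c)+b+1}\big)^+.
\end{align}
\end{lem}

Second, when no weight exceeds one, $\Phi$ is bounded below by an erasure quantity. Let $\nu_V(E)$ be the dimension of $\{c\in V:\supp c\subseteq E\}$. Let $g(0)=1$ and, for $j\ge1$,
\begin{align}
g(j)=(1-t)^j\sum_{\substack{m_1,\dots,m_j\ge0\\ m_1+\dots+m_j\le b}}t^{m_1+\dots+m_j}.
\end{align}

\begin{lem}\label{lower}
If all $a_i\ge0$ and $E\sim(t^{a_1},\dots,t^{a_n})$, then
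\begin{align}
\Phi(a)\ge\E\,g(\nu_V(E)).
\end{align}
\end{lem}

For $\F=\mathbb{C}$ and $a\ge0$, the space $\cP(a)$ is the inverse system that Ardila and Postnikov associate with the hyperplanes $X_i=0$, taken with multiplicities $a_i$. Lemma \ref{lower} is then the easy half of their deletion--contraction argument \cite[Props.~4.4 and 4.5]{ap}. We include the proof because we need it over all fields.

Third, $\Phi$ is convex in each weight, whatever the signs of the $a_i$. This is the key property. Its proof is a form of Castelnuovo's base-point-free pencil trick \cite{acgh}.

\begin{lem}\label{convex}
Let $e_i$ be the $i$th unit vector. For all $a\in\Z^n$,
\begin{align}
(1+t)\Phi(a)\le\Phi(a+e_i)+t\,\Phi(a-e_i).
\end{align}
\end{lem}

The three lemmas and Theorem \ref{main} are proved in Section \ref{proofs}.

\section{Applications to High-Girth Matrices}
\subsection{Sparse recovery}
\begin{thm}\label{sparse}
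Let $A$ be a matrix over any field with $\ker A\ne\{0\}$. Let $0<p<1/2$, $z=z(p)$ and $S\sim p$.
\begin{enumerate}
\item[(i)] We have
\begin{align}
\pp\{S\text{ is not recoverable}\}\le\tau_A(z).
\end{align}
\item[(ii)] Let $z\le s\le1$. With probability at least $1-\tau_A(s)$, the set $S\cup T$ is recoverable for every $T\subseteq[n]$ with
\begin{align}
|T|\le\frac{\ln(s/z)}{\ln((1-p)/p)}\,\girth(A). \label{extra}
\end{align}
\item[(iii)] Let $z<s\le1$. Let $D(S)$ be the maximum of $|y-x|$ over all $x,y$ with $\supp x\subseteq S$, $Ay=Ax$ and $|y|\le|x|$. Then
\begin{align}
\E D(S)\le\frac{\E_{E\sim s}\,\nu(E)}{\ln(s/z)}.
\end{align}
\end{enumerate}
\end{thm}

Part (i) shows that \eqref{prob} is sufficient, and that recovery inherits the speed of convergence of the probabilistic girth.

Part (ii) uses both notions of girth. The probabilistic girth takes care of the random positions, and the worst-case girth takes care of further positions chosen after seeing $S$. For fixed $s$, the fraction in \eqref{extra} tends to $1/2$ as $p\to0$, in agreement with \eqref{worst}.

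Part (iii) applies to matrices with many short dependencies. If a random set of columns of density $s>z$ has expected nullity $o(n)$, then any sparsest solution has $o(n)$ wrong entries in expectation. The choice $s=1$ needs no hypothesis at all, and gives $\E D(S)\le\dim\ker A/\ln(1/z)$.

\subsection{COR matrices are the worst high-girth matrices}
We recall the construction of \cite{aw}. Let $n$ be a power of $2$, and let $G_n=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)^{\otimes\log_2n}$. Let $\rho(n,i,s)$ be the probability, for $E\sim s$, that row $i$ of $G_n[E]$ lies outside the span of the earlier rows. We use two known facts, which hold over every field.
\begin{enumerate}
\item[(F1)] Consider the binary tree of depth $\log_2n$ with root label $s$, in which a node labeled $y$ has left child $2y-y^2$ and right child $y^2$. Its leaves, from left to right, are $\rho(n,1,s),\dots,\rho(n,n,s)$ \cite[Lemma~1]{aw}.
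\item[(F2)] For fixed $s$, the fraction of leaves above $1-2^{-n^{0.49}}$ tends to $s$, and the fraction below $2^{-n^{0.49}}$ tends to $1-s$ (\cite{at}; see \cite[Theorem~1]{aw}).
\end{enumerate}
The COR matrix $R_n$ with parameter $s$ consists of the rows $i$ of $G_n$ with $\rho(n,i,s)\ge2^{-n^{0.48}}$.\footnote{In \cite{aw}, only the rows with $\rho>1-2^{-n^{0.49}}$ are kept. We keep $o(n)$ further rows, because the proof that the columns are independent needs the discarded rows to have small total $\rho$. Theorem \ref{cor}(ii) holds for both versions, since deleting rows cannot help a decoder.}

A \emph{decoder} is an arbitrary map from measurements to $\F^n$. It \emph{handles} a set $S$ if it maps $R_nx$ to $x$ whenever $\supp x\subseteq S$.

\begin{thm}\label{cor}
Fix a field, $0<s<1$ and $0<p<1/2$, and let $S\sim p$. The sequence $R_n$ is $s$-high-girth, and the following hold.
\begin{enumerate}
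\item[(i)] If $z(p)\le s$, then $S$ is recoverable with probability at least $1-n2^{-n^{0.48}}$.
\item[(ii)] If $z(p)>s$, then there is $\gamma=\gamma(p,s)>0$ such that, for large $n$, every decoder handles $S$ with probability at most $e^{-\gamma n}$. Over $\F_2$, the same bound holds for the probability of recovering just the indicator vector of $S$.
\end{enumerate}
\end{thm}

The obstruction in (ii) is a long repetition code inside the kernel. The same mechanism is used in \cite[Sec.~3.2]{hkmu} to build a binary example with random checks. Theorems \ref{sparse} and \ref{cor} together determine what the probabilistic girth guarantees.

\begin{cor}
Fix any field and $0<s<1$, and let
\begin{align}
p_*(s)=\frac{1-\sqrt{1-s^2}}{2}.
\end{align}
If $p<p_*(s)$, then $S\sim p$ is recoverable with high probability for every sequence of matrices with probabilistic girth at least $s$. If $p_*(s)<p<1/2$, then there is an explicit $s$-high-girth sequence of $0/1$ matrices for which every decoder fails with high probability.
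\end{cor}

For instance, every real high-girth matrix of rank $n/2$ recovers random supports of any density below $(2-\sqrt3)/4\approx6.7\%$.

\subsection{Coding for errors}
Let $C=\ker A$ be a linear code over a finite field. Theorem \ref{sparse} says that nearest-codeword decoding corrects errors of density $p$, with adversarial values, at least as reliably as $C$ corrects erasures of density $z(p)$. Theorem \ref{main} also covers soft decisions. For a memoryless channel $W$ with input alphabet $\F$ and finite output alphabet, let
\begin{align}
\zeta(W)=\max_{x\in\F}\sum_y\sqrt{W(y|x)\max_{x'\ne x}W(y|x')}.
\end{align}

\begin{cor}\label{channel}
Assume $\zeta(W)\le1$. For every transmitted codeword, maximum-likelihood decoding of $C$ on $W$ fails with probability at most $\tau_A(\zeta(W))$, even if ties count as failures.
\end{cor}

No symmetry of $W$ is needed. For binary inputs, $\zeta(W)$ is the Bhattacharyya parameter. For binary symmetric channels, the corollary is essentially the block error bound of \cite{hkmu}, where ties are broken at random on both sides.

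\begin{remark}
These results concern exact measurements and decoders of unrestricted complexity. We make no claim about efficient decoding or about stability under noise. The statement of Theorem \ref{main} makes sense for any matroid, with unions of circuits in place of supports. Our proof needs a representation, and we do not know whether the statement holds without one.
\end{remark}

\section{Proofs}\label{proofs}
\begin{proof}[Proof of Lemma \ref{upper}]
If $a(c)+b<0$, then $\cP(a)=\{0\}$. Otherwise, take a basis of $V$ that starts with $c$. Then $\cP(a)$ lies in the span of the monomials whose first exponent is at most $a(c)+b$. This span has Hilbert series $(1-t^{a(c)+b+1})(1-t)^{-k}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lower}]
Let $\cT_V(a)\subseteq\F[V]$ be the span of the products $hX_1^{m_1}\cdots X_n^{m_n}$, where $h$ is homogeneous of degree at most $b$ and $0\le m_i\le a_i$ for all $i$. By \eqref{deg}, this is a graded subspace of $\cP(a)$. Set
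\begin{align}
\Psi_V(a)&=(1-t)^{\dim V}\Hilb(\cT_V(a)),\\
Q_V(a)&=\E\,g(\nu_V(E)),\quad E\sim(t^{a_1},\dots,t^{a_n}).
\end{align}
It suffices to show that $\Psi_V(a)\ge Q_V(a)$. We do so for all $V$ at once, by induction on $\sum_ia_i$.

If $a=0$, then $E=[n]$, and $\cT_V(0)$ consists of the polynomials of degree at most $b$. Both sides equal $g(\dim V)$.

Otherwise, pick $i$ with $a_i>0$. Let $a'=a-e_i$ and $V'=\{c\in V:c_i=0\}$. If $V'=V$, then $X_i=0$, and neither side changes when $a$ is replaced by $a'$. So assume that $\dim V'=\dim V-1$.

Restriction to $V'$ is a surjective map of graded rings, so it maps $\cT_V(a)$ onto $\cT_{V'}(a)=\cT_{V'}(a')$. Its kernel in $\cT_V(a)$ contains $X_i\cT_V(a')$. Multiplication by $X_i$ is injective and raises degrees by one. Therefore
\begin{align}
\Psi_V(a)\ge t\,\Psi_V(a')+(1-t)\Psi_{V'}(a').
\end{align}
The random set for $a$ is obtained from the random set for $a'$ by removing $i$ with probability $1-t$. Since $\nu_V(E\setminus\{i\})=\nu_{V'}(E)$, we get
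\begin{align}
Q_V(a)=t\,Q_V(a')+(1-t)Q_{V'}(a').
\end{align}
The induction hypothesis finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{convex}]
If $X_i=0$, then $\Phi$ does not depend on $a_i$, and equality holds. Assume that $X_i\ne0$. Passing from $a$ to $a\pm e_i$ changes $a(c)$ by $\pm\mathbf{1}\{i\in\supp c\}$. Hence \eqref{deg} gives
\begin{align}
\cP(a)+X_i\cP(a)&\subseteq\cP(a+e_i),\\
\cP(a)\cap X_i\cP(a)&\subseteq X_i\cP(a-e_i).
\end{align}
For the second inclusion, note that $X_if\in\cP(a)$ means that $\deg_cf\le a(c)-\mathbf{1}\{i\in\supp c\}+b$ for all nonzero $c\in V$.

For graded subspaces $U$ and $U'$, counting dimensions in each degree shows that $\Hilb(U)+\Hilb(U')$ equals $\Hilb(U+U')+\Hilb(U\cap U')$. Also, $\Hilb(X_iU)=t\Hilb(U)$. Taking $U=\cP(a)$ and $U'=X_i\cP(a)$, we find
\begin{align}
(1+t)\Hilb(\cP(a))&\le\Hilb(\cP(a+e_i))\nonumber\\
&\quad+t\Hilb(\cP(a-e_i)).
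\end{align}
Multiply by $(1-t)^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $V=\ker A$ is nonzero. Then $\nu_V=\nu$. The right side of \eqref{mainineq} is nondecreasing in each $s_i$, so we may take $s_i=\E w_i$. We may also assume that all $w_i>0$. Indeed, $(1-\eta)w_i+\eta$ is positive and has mean at most one, and both sides of \eqref{mainineq} converge as $\eta\downarrow0$.

Fix $\delta>0$, and use the construction of Section \ref{spaces} with
\begin{align}
t=e^{-\delta},\qquad b=\lceil u/\delta\rceil.
\end{align}
We first extend $\Phi$ to real weights. Given $v\in(0,\infty)^n$, let $j_i$ be the integer with $t^{j_i+1}<v_i\le t^{j_i}$. Choose independent random integers $a_i\in\{j_i,j_i+1\}$ with $\E t^{a_i}=v_i$, and put
\begin{align}
\widetilde\Phi(v)=\E\,\Phi(a).
\end{align}
This is a continuous function with values in $[0,1]$.

\emph{Convexity.} For $y>0$, the three consecutive grid points $ty<y<y/t$ satisfy
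\begin{align}
y=\frac{1}{1+t}\,(ty)+\frac{t}{1+t}\,(y/t).
\end{align}
Lemma \ref{convex} thus says that, when the other entries of $a$ are fixed, the piecewise linear interpolation of $t^{a_i}\mapsto\Phi(a)$ is convex on $(0,\infty)$. As a function of $v_i$ alone, $\widetilde\Phi$ is an average of such interpolations, so it is convex. The $w_i$ are independent, so we can apply Jensen's inequality to one coordinate at a time:
\begin{align}
\E\,\widetilde\Phi(w)\ge\widetilde\Phi(s). \label{jensen}
\end{align}

\emph{Lower bound.} Since $s_i\le1$, rounding $v=s$ gives $a\ge0$. Drawing first $a$ and then $E\sim(t^{a_1},\dots,t^{a_n})$ produces $E\sim s$. By Lemma \ref{lower}, $\widetilde\Phi(s)\ge\E_{E\sim s}\,g(\nu(E))$.

If $Y$ is exponential with mean one, then $\lfloor Y/\delta\rfloor$ equals $m$ with probability $(1-t)t^m$. So $g(j)$ is the probability that $j$ independent variables of this form add up to at most $b$. This is at least $\pp\{\Gamma_j\le\delta b\}$, and $\delta b\ge u$. Hence
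\begin{align}
\widetilde\Phi(s)\ge\pp_{E\sim s}\{\Gamma_{\nu(E)}\le u\}. \label{low}
\end{align}

\emph{Upper bound.} The rounding of any $v$ satisfies $t^{a_i}\ge tv_i$, so $t^{a(c)}\ge t^nv(c)$ for all $c$. Moreover, $t^{b+1}\ge e^{-u-2\delta}$. Applying Lemma \ref{upper} to a vector $c$ that attains $M(v)$, we get
\begin{align}
\widetilde\Phi(v)\le\big(1-e^{-u-(n+2)\delta}M(v)\big)^+. \label{up}
\end{align}

Combine \eqref{jensen}, \eqref{low} and \eqref{up}, and let $\delta\to0$. By bounded convergence,
\begin{align}
\E\big(1-e^{-u}M(w)\big)^+\ge\pp_{E\sim s}\{\Gamma_{\nu(E)}\le u\}.
\end{align}
Subtracting both sides from one gives \eqref{mainineq}.

The left side of \eqref{mainineq} is at least $\pp\{M(w)\ge e^u\}$. Setting $u=0$ gives \eqref{block}. Integrating over $u\ge0$ gives \eqref{mean}, since $\E\,\Gamma_j=j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sparse}]
For $z\le s\le1$, put $\lambda=\frac12\ln\frac{1-p}{p}>0$ and $\eta=\ln(s/z)\ge0$. Let $w_i=e^{\eta+\lambda}$ if $i\in S$, and $w_i=e^{\eta-\lambda}$ otherwise. These weights are independent, and
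\begin{align}
\E w_i&=e^\eta\big(pe^\lambda+(1-p)e^{-\lambda}\big)=e^\eta z=s,\\
\ln w(c)&=\eta|c|-\lambda\Delta_S(c). \label{logw}
\end{align}

By \eqref{block}, we have $M(w)<1$ with probability at least $1-\tau_A(s)$. On this event, every nonzero $c\in\ker A$ satisfies
\begin{align}
\Delta_S(c)>\frac{\eta}{\lambda}|c|\ge\frac{\eta}{\lambda}\girth(A)\ge2|T|
\end{align}
for all $T$ as in \eqref{extra}. Adding a position to $S$ lowers a margin by at most two, so $\Delta_{S\cup T}(c)>0$. This proves (ii), and (i) is the case $s=z$.

For (iii), let $x\ne y$ be as in the definition of $D(S)$, and let $c=y-x$. By \eqref{margin}, $\Delta_S(c)\le0$, so \eqref{logw} gives $\eta|c|\le\ln M(w)$. Hence $\eta D(S)\le\ln^+M(w)$, and \eqref{mean} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cor}]
The matrix $G_n$ is invertible, so $G_n[E]$ has rank $|E|$. If each discarded row of $G_n[E]$ lies in the span of the earlier rows, then the kept rows span the whole row space, and $R_n[E]$ has rank $|E|$ too. A union bound over the discarded rows gives
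\begin{align}
\tau_{R_n}(s)\le n2^{-n^{0.48}}.
\end{align}
By (F2), $\rank(R_n)=sn+o(n)$. A random set of any larger density has more elements than this with high probability, so $R_n$ is $s$-high-girth. Part (i) now follows from Theorem \ref{sparse}(i) and the monotonicity of $\tau_{R_n}$.

For (ii), assume that $z=z(p)>s$. Fix a power of two $d\ge2$ so large that
\begin{align}
\pi:=\binom{d}{d/2}\big(p(1-p)\big)^{d/2}\ge\frac{z^d}{d+1}\ge16s^d.
\end{align}
Write $n=dN$ and $G_n=G_d\otimes G_N$. Index the rows and columns by $[d]\times[N]$ in lexicographic order. Call the sets of columns $[d]\times\{\beta\}$, for $\beta\in[N]$, the \emph{blocks}.

We first show that a small fraction of the blocks is always dependent. The rightmost node at depth $\log_2d$ in (F1) has label $s^d$. Hence row $(d,\beta)$ has $\rho$-value $\rho(N,\beta,s^d)$. Let $K$ be the set of $\beta$ for which this row is kept, and let $m=|K|$. For large $n$ we have $2^{-N^{0.49}}\le2^{-n^{0.48}}$, so (F2) gives $m\le2s^dN$.

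The vector $v=(-1,1)^{\otimes\log_2d}$ has no zero entry and satisfies $G_dv=e_d$. Thus $G_n(v\otimes y)=e_d\otimes G_Ny$ for $y\in\F^N$, and
\begin{align}
(G_Ny)_\beta=0\ \text{ for all }\beta\in K\ \Longrightarrow\ R_n(v\otimes y)=0. \label{sub}
\end{align}
These are $m$ linear conditions on $y$, and the support of $v\otimes y$ is $[d]\times\supp y$. So the union of any $m+1$ blocks is a dependent set of columns.

Next, if a decoder handles both $S$ and $S'$, then the columns in $S\cup S'$ are independent. Indeed, a kernel vector supported there can be written as $x-x'$, with $\supp x\subseteq S$ and $\supp x'\subseteq S'$. Then $R_nx=R_nx'$, which forces $x=x'$.

Call a block \emph{tied} if exactly half of it lies in $S$. The number $h$ of tied blocks is binomial with parameters $N$ and $\pi$. By the Chernoff bound, except with probability $e^{-\pi N/8}$,
\begin{align}
h\ge\pi N/2\ge4m. \label{many}
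\end{align}
Condition on the set of tied blocks, on the part of $S$ outside them, and on the unordered partition $\{B\cap S,B\setminus S\}$ of each tied block $B$. Then $S$ is uniform over $2^h$ sets, which we identify with $\{0,1\}^h$.

If two of these sets differ on a block, their union contains that block. So any two of them that the decoder handles are at Hamming distance at most $m$. The handled sets therefore lie in one ball of radius $m$. Under \eqref{many}, this ball has probability at most $e^{-h/8}$ by Hoeffding's inequality. Hence
\begin{align}
\pp\{S\text{ is handled}\}\le e^{-\pi N/8}+e^{-\pi N/16}.
\end{align}

Over $\F_2$, the vector $v$ is all ones. Let $y$ be supported on the tied blocks and satisfy the conditions in \eqref{sub}. Adding $v\otimes y$ to the indicator vector of $S$ preserves both the conditioning and the measurements. There are at least $2^{h-m}$ such $y$. Under \eqref{many}, the conditional probability of recovering the indicator vector is thus at most $2^{m-h}\le e^{-h/8}$, and the same bound follows.
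\end{proof}

\begin{proof}[Proof of Corollary \ref{channel}]
Let $x$ be transmitted and $Y$ be received, and put
\begin{align}
w_i=\max_{x'\ne x_i}\sqrt{W(Y_i|x')/W(Y_i|x_i)}.
\end{align}
These weights are independent, with means at most $\zeta(W)$. If a codeword $x+c\ne x$ is at least as likely as $x$, then $w(c)\ge1$. Apply \eqref{block}.
\end{proof}

\begin{thebibliography}{10}

\bibitem{aho}
O.~S. Abawonse, J.~H\k{a}z{\l}a, and R.~O'Donnell.
Generalized Samorodnitsky noisy function inequalities, with applications to error-correcting codes.
In \emph{Proc. STOC}, pages 342--353, 2026.

\bibitem{aw}
E.~Abbe and Y.~Wigderson.
High-girth matrices and polarization.
In \emph{Proc. IEEE ISIT}, 2015.

\bibitem{acgh}
E.~Arbarello, M.~Cornalba, P.~A. Griffiths, and J.~Harris.
\emph{Geometry of Algebraic Curves, Vol.~I}.
Springer, 1985.

\bibitem{ap}
F.~Ardila and A.~Postnikov.
Combinatorics and geometry of power ideals.
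\emph{Trans. Amer. Math. Soc.}, 362(8):4357--4384, 2010.

\bibitem{at}
E.~Ar{\i}kan and E.~Telatar.
On the rate of channel polarization.
In \emph{Proc. IEEE ISIT}, 2009.

\bibitem{donoho}
D.~L. Donoho and M.~Elad.
Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization.
\emph{Proc. Natl. Acad. Sci. USA}, 100(5):2197--2202, 2003.

\bibitem{gn}
R.~Gribonval and M.~Nielsen.
Sparse representations in unions of bases.
\emph{IEEE Trans. Inform. Theory}, 49(12):3320--3325, 2003.

\bibitem{hkmu}
H.~Hassani, S.~Kudekar, M.~Mondelli, and R.~Urbanke.
A sharp Bhattacharyya entropy inequality for binary linear codes.
arXiv:2612.21208, 2026.

\bibitem{hss}
J.~H\k{a}z{\l}a, A.~Samorodnitsky, and O.~Sberlo.
On codes decoding a constant fraction of errors on the BSC.
In \emph{Proc. STOC}, 2021.

\bibitem{hr}
O.~Holtz and A.~Ron.
Zonotopal algebra.
\emph{Adv. Math.}, 227(2):847--894, 2011.

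\end{thebibliography}

\end{document}
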